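# An interior point method for semidefinite and nonlinear optimization without centrality safeguards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the primal-dual interior point method on which several widely used conic solvers are built. It combines the homogeneous model, Nesterov–Todd scaling, Mehrotra's corrector and a fixed fraction of the step to the boundary. No neighborhood, potential function or line search is used. We prove that, for any fraction below one and any positive floor on the centering parameter, the iterates nevertheless enter a wide neighborhood of the central path and stay there. Hence the residuals and the complementarity gap converge linearly on every semidefinite program, at a rate independent of the data. Our bound on the rate is doubly exponential in the matrix order. The same estimate shows that a line search barrier method for nonconvex optimization needs no lower safeguard on its multipliers if it takes a common primal and dual step length.

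**Keywords:** Semidefinite optimization; Interior point method; Fraction-to-the-boundary rule; Predictor-corrector method; Global convergence

## 1 Introduction

This paper is concerned with interior point methods for the semidefinite program and its dual,

$$
\min\{C\bullet Y:\ \mathcal AY=b,\ Y\succeq0\},\qquad \max\{b^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\}. \tag{1.1}
$$

Here $C,Y,S$ are symmetric matrices with a given block diagonal structure, and $\mathcal A$ is a linear map onto $R^m$. We assume neither feasibility, nor strict complementarity, nor nondegeneracy.

A primal-dual method keeps two matrices $X,Z$ positive definite. Given a direction $(d_X,d_Z)$, implementations commonly take the largest $\alpha\in(0,1]$ satisfying the fraction-to-the-boundary rule

$$
X+\alpha d_X\succeq(1-\tau)X,\qquad Z+\alpha d_Z\succeq(1-\tau)Z, \tag{1.2}
$$

with, say, $\tau=0.99$; see [4, 6, 22, 23]. Convergence proofs ask for more. They confine the iterates to a neighborhood of the central path, or they require descent of a potential or barrier function; see [17, 18, 19] and, for recent examples, [8, 15]. The analyses [11, 21] of Mehrotra's predictor-corrector scheme [14] use a neighborhood together with further safeguards.

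The closest earlier work that we know is that of Kojima, Megiddo and Mizuno [10] on linear programming. Their step rules use no neighborhood and no potential. However, they shorten the step further when the boundary is near, so a fixed fraction is not covered. Several related methods are known to fail. Examples are long-step affine scaling [13], some primal-dual affine scaling methods for (1.1) [16], a corrector method resembling Mehrotra's [2], and line search barrier methods for nonlinear constraints [24].

Our starting point is an observation from nonlinear optimization. Wächter and Biegler [25, Theorem 3] and Qiu and Chen [20, Lemma 4.2 and Theorem 4.3] showed that the barrier Newton step itself keeps the iterates away from the boundary, whatever the line search does. Their proofs need linearly independent constraint gradients. They also need the complementarity products to be comparable with the barrier parameter, which [20, 26] enforce by resetting the multipliers. We ask whether the step itself also keeps these products from collapsing.

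It does, even for matrices and without any constraint qualification. Our main result, Theorem 4.5, states that the method with rule (1.2), started from identity matrices, satisfies

$$
\lambda_{\min}(X_kZ_k)\ge\gamma\mu_k,\qquad \mu_{k+1}\le(1-\delta)\mu_k\qquad\text{for all }k.
$$

Here $\mu_k$ is the average complementarity, and $\gamma,\delta>0$ depend only on the matrix order and the parameters of the method. To our knowledge, no convergence proof for this method on semidefinite programs has been published.

The smallest eigenvalue of $XZ$ can drop sharply in one step, even when it is already tiny. The proof therefore follows all the partial sums of the ordered eigenvalues. It shows that a cluster of small eigenvalues that is far below the others must increase its sum.

The paper proceeds as follows. Section 2 describes the algorithm, and Section 3 shows that it is well defined. Global convergence is proved in Section 4. Section 5 returns to the nonconvex problem of [20], and Section 6 states the limits of the results.

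*Notations:* We write $A\bullet B=\operatorname{tr}(AB)$ and $A\circ B=(AB+BA)/2$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The vector of ones is $e$. The iteration index $k$ is dropped when only one iteration is involved.

## 2 Algorithm Description

### 2.1 The Homogeneous Model

We use the homogeneous model [3, 12, 19, 27], which needs no feasible starting point. Introduce two scalars $\xi,\kappa$ and put

$$
X=\operatorname{diag}(Y,\xi),\qquad Z=\operatorname{diag}(S,\kappa),\qquad u=(X,y,Z).
$$

Let $n$ be the order of $X$. Define

$$
r(u)=\big(\mathcal AY-\xi b,\ \ \mathcal A^*y+S-\xi C,\ \ \kappa+C\bullet Y-b^Ty\big),\qquad \mu(u)=\frac{X\bullet Z}{n}.
$$

The model is

$$
r(u)=0,\qquad X\succeq0,\qquad Z\succeq0. \tag{2.1}
$$

If $r(u)=0$, then $Y\bullet S=\xi(C\bullet Y-b^Ty)=-\xi\kappa$. Thus, whether or not $X$ and $Z$ are semidefinite,

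$$
r(u)=0\quad\Longrightarrow\quad X\bullet Z=0. \tag{2.2}
$$

A solution of (2.1) with $\xi>0$ gives, after division by $\xi$, optimal solutions of (1.1) with zero gap. A solution with $\kappa>0$ has $\xi=0$ and contains an *infeasibility certificate*. By this we mean either $Y\succeq0$ with $\mathcal AY=0$ and $C\bullet Y<0$, or $y$ with $\mathcal A^*y\preceq0$ and $b^Ty>0$.

### 2.2 The Predictor-Corrector Step

For $X,Z\succ0$, let $W\succ0$ be the Nesterov–Todd scaling matrix [17, 18, 22], defined by $WZW=X$. Put $G=W^{1/2}$. For a direction $d=(d_X,d_y,d_Z)$, define

$$
V=G^{-1}XG^{-1}=GZG,\qquad D_X=G^{-1}d_XG^{-1},\qquad D_Z=Gd_ZG.
$$

Then $D_X\bullet D_Z=d_X\bullet d_Z$. Moreover, $(X+\alpha d_X)(Z+\alpha d_Z)$ is similar to $(V+\alpha D_X)(V+\alpha D_Z)$.

The predictor $d^a$ solves

$$
r(d^a)=-r(u),\qquad D_X^a+D_Z^a=-V. \tag{2.3}
$$

With $\mu=\mu(u)$, the search direction $d$ solves

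$$
r(d)=-(1-\sigma)r(u),\qquad V\circ(D_X+D_Z)=\sigma\mu I-V^2-\chi\,D_X^a\circ D_Z^a. \tag{2.4}
$$

The value $\chi=1$ gives Mehrotra's corrected direction, and $\chi=0$ gives the plain Newton direction.

> **Algorithm 1**
>
> **Step 0.** Choose $u_0$ with $X_0,Z_0\succ0$. Set $k:=0$.
>
> **Step 1.** Compute $\mu_k=\mu(u_k)$, $G_k$ and $V_k$.
>
> **Step 2.** Solve (2.3). Let $\alpha_k^a$ be the largest $\alpha\in[0,1]$ for which both matrices of $u_k+\alpha d_k^a$ are positive semidefinite.
>
> **Step 3.** Choose $\sigma_k\in[0,1)$ and $\chi_k\in[0,1]$. Solve (2.4) for $d_k$.
>
> **Step 4.** Choose $\tau_k\in(0,1)$. Let $\alpha_k$ be the largest $\alpha\in(0,1]$ satisfying (1.2) with $\tau=\tau_k$.
>
> **Step 5.** Set $u_{k+1}=u_k+\alpha_kd_k$ and $k:=k+1$. Go to Step 1.

We require only that, for some constant $K\ge\max\{n,20\}$ and all $k$,

$$
\frac1K\le\tau_k\le1-\frac1K,\qquad \frac1K\le\sigma_k\le\max\Big\{1-\frac1K,\ 1-\alpha_k^a\Big\}. \tag{2.5}
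$$

The algorithm does not use $K$.

*Remark:* Condition (2.5) allows any constants $\tau,\sigma\in(0,1)$. It also allows Mehrotra's rule $\sigma_k=\max\{\sigma_{\min},(1-\alpha_k^a)^3\}$ with any floor $\sigma_{\min}\in(0,1)$. With this rule, $\chi_k=1$ and $\tau_k=0.99$, Algorithm 1 is the iteration documented for the linear cone solver of CVXOPT [23], apart from the floor. Corollary 4.7 treats the rule without a floor.

## 3 Well-definedness of Algorithm 1

This section shows that the directions exist and estimates the step length. We begin with some standard identities.

**Lemma 3.1.** *Systems (2.3) and (2.4) have unique solutions, and $D_X^a\bullet D_Z^a=D_X\bullet D_Z=0$. For every $\alpha$,*

$$
r(u+\alpha d)=(1-\alpha(1-\sigma))\,r(u),\qquad \mu(u+\alpha d)=(1-\alpha(1-\sigma))\,\mu. \tag{3.1}
$$

*The same identities hold for $d^a$ with $\sigma=0$.*

*Proof.* The map $R\mapsto V\circ R$ has the inverse

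$$
\mathcal L(T)=2\int_0^\infty \exp(-tV)\,T\exp(-tV)\,dt. \tag{3.2}
$$

Both systems are square. With zero right-hand sides they give $r(d)=0$ and $D_X=-D_Z$. Then (2.2) yields $D_X=D_Z=0$, and $d_y=0$ because $\mathcal A^*$ is injective. So both systems are nonsingular.

Suppose that

$$
V\bullet(D_X+D_Z)=-(1-\sigma)n\mu. \tag{3.3}
$$

Applying (2.2) to $d+(1-\sigma)u$, we get

$$
0=D_X\bullet D_Z+(1-\sigma)V\bullet(D_X+D_Z)+(1-\sigma)^2n\mu=D_X\bullet D_Z.
$$

The predictor satisfies (3.3) with $\sigma=0$, so $D_X^a\bullet D_Z^a=0$. Taking traces in (2.4) then gives (3.3) for $d$. The identities (3.1) follow. ∎

The analysis uses only three properties of a direction. Let $V\succ0$, $D_X$ and $D_Z$ be symmetric of order $n$, let $\mu>0$, and let $K\ge\max\{n,20\}$. Put $R=D_X+D_Z$. We call $(V,D_X,D_Z,\mu)$ *admissible* if

$$
V^2\preceq K\mu I, \tag{C1}
$$

$$
\frac{\mu}{K}V^{-1}-KV\preceq R\preceq K\mu V^{-1}, \tag{C2}
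$$

$$
D_X\bullet D_Z\ge-K\sqrt\mu\,\big(\sqrt\mu+\|D_X\|_F+\|D_Z\|_F\big). \tag{C3}
$$

We denote the eigenvalues of $V^2$ by $w_1\le\dots\le w_n$. In Algorithm 1 they are the eigenvalues of $XZ$.

**Lemma 3.2.** *Under (2.5), every iteration of Algorithm 1 is admissible.*

*Proof.* Condition (C1) follows from $\operatorname{tr}V^2=n\mu$, and (C3) from Lemma 3.1.

Put $E=(D_X^a-D_Z^a)/2$. By (2.3), $D_X^a\circ D_Z^a=V^2/4-E^2$. This matrix has trace zero, so $\|E\|_F^2=n\mu/4$. Hence (2.4) reads

$$
R=\mathcal L(T)-(1+\chi/4)V,\qquad T=\sigma\mu I+\chi E^2,
$$

where $(\mu/K)I\preceq T\preceq(1+n/4)\mu I\preceq K\mu I$. By (3.2), $\mathcal L$ preserves the semidefinite order, and $\mathcal L(I)=V^{-1}$. This gives (C2). ∎

**Lemma 3.3.** *If $(V,D_X,D_Z,\mu)$ is admissible, then*

$$
\sqrt\mu+\|D_X\|_F+\|D_Z\|_F\le K^3\mu/\sqrt{w_1}. \tag{3.4}
$$

*Consequently, $V+\alpha D_X\succeq(1-\tau)V$ and $V+\alpha D_Z\succeq(1-\tau)V$ whenever $0\le\alpha\le\tau w_1/(K^3\mu)$.*

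*Proof.* By (C1), $V\preceq K\mu V^{-1}$ and $\sqrt\mu\le\sqrt K\,\mu/\sqrt{w_1}$. So (C2) gives $\|R\|\le K^2\mu/\sqrt{w_1}$, and hence $\|R\|_F\le K^{5/2}\mu/\sqrt{w_1}$.

Let $q=\|D_X\|_F+\|D_Z\|_F$. By (C3),

$$
\tfrac12q^2\le\|R\|_F^2-2D_X\bullet D_Z\le\|R\|_F^2+2K\mu+2K\sqrt\mu\,q.
$$

Thus $q\le4K\sqrt\mu+\sqrt2\|R\|_F+2\sqrt{K\mu}$. Now (3.4) follows from

$$
K^{1/2}+4K^{3/2}+\sqrt2K^{5/2}+2K\le K^3.
$$

For the stated $\alpha$, both $\alpha\|D_X\|$ and $\alpha\|D_Z\|$ are at most $\tau\lambda_{\min}(V)$. This proves the last claim. ∎

Rule (1.2) keeps $X_k$ and $Z_k$ positive definite, so the three lemmas give the following.

**Theorem 3.4.** *Algorithm 1 is well defined. Under (2.5), $\alpha_k\ge\lambda_{\min}(X_kZ_k)/(K^4\mu_k)$.*

## 4 Global convergence analysis

It remains to bound $\lambda_{\min}(X_kZ_k)/\mu_k$ from below. We first study a single step under the following assumption.

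**Assumption 4.1.** *The quadruple $(V,D_X,D_Z,\mu)$ is admissible, $\alpha\in(0,1]$, and*

$$
P:=V+\alpha D_X\succeq V/K,\qquad Q:=V+\alpha D_Z\succeq V/K.
$$

Let $w_1^+\le\dots\le w_n^+$ be the eigenvalues of $PQ$. Put

$$
s_l=w_1+\dots+w_l,\qquad s_l^+=w_1^++\dots+w_l^+,\qquad \beta=\alpha\mu.
$$

The ordered eigenvalues of a product of two positive definite matrices are monotone in each factor. Hence

$$
w_i^+\ge w_i/K^2,\qquad i=1,\dots,n. \tag{4.1}
$$

*Remark:* For diagonal matrices and $R=\mu V^{-1}-V$, much more is true. In each position, one of $P,Q$ has an entry at least $\beta/(2\sqrt{w_i})$, so $w_1^+\ge\beta/(2K)$. No such bound holds for general matrices. Take

$$
V=\operatorname{diag}(1,2),\qquad \alpha=1,\qquad B=\mu V^{-1}+(1-2/K)V,
$$

and let $P,Q=V/K+B^{1/2}p_\pm p_\pm^TB^{1/2}$, where $p_\pm=(1,\pm1)^T/\sqrt2$. Then $R=\mu V^{-1}-V$, and Assumption 4.1 holds for large $\mu$. We have $\operatorname{tr}PQ\sim\mu^2/16$ and $\det PQ\sim25\mu^2/(16K^2)$. So the smallest eigenvalue falls from $1$ to about $25/K^2$, however large $\beta$ is.

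The next two lemmas concern a cluster of $l$ small eigenvalues that is far below the others and far below $\mu$. For some $l\in\{1,\dots,n\}$ and $\Lambda\ge2K^2$, we suppose that

$$
w_1\ge1,\qquad s_l\le\Lambda,\qquad \mu\ge\Lambda^{16},\qquad w_{l+1}\ge\Lambda^{16}\ \text{ if }l<n. \tag{4.2}
$$

Note that $n\le K\le\sqrt\Lambda$ and $\sqrt\Lambda>28$.

After an orthogonal change of basis, $V=\operatorname{diag}(\sqrt{w_1},\dots,\sqrt{w_n})$. Subscripts $L$ and $H$ refer to the first $l$ and the last $n-l$ indices. If $l=n$, all terms involving $H$ are absent. Define $N=\alpha(R+KV)$. By (C1) and (C2),

$$
\frac\beta KV^{-1}\preceq N\preceq(K+K^2)\beta V^{-1}\preceq\Lambda\beta V^{-1}. \tag{4.3}
$$

First we show that the whole cluster can remain small only if the step is short.

**Lemma 4.2.** *Suppose that Assumption 4.1 and (4.2) hold, and that $w_l^+\le\Lambda$. Then $\beta\le\Lambda^4$.*

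*Proof.* Let $\Sigma=\operatorname{diag}\big(\sqrt{w_1^+},\dots,\sqrt{w_l^+}\big)$. Its entries are the $l$ smallest singular values of $Q^{1/2}P^{1/2}$. Let $F,\bar F\in R^{n\times l}$ contain the corresponding left and right singular vectors. Put

$$
U=Q^{1/2}F\Sigma^{-1/2},\qquad \bar U=P^{1/2}\bar F\Sigma^{-1/2}.
$$

Then

$$
PU=\bar U\Sigma,\qquad Q\bar U=U\Sigma,\qquad U^T\bar U=I. \tag{4.4}
$$

In particular, $U^TPU=\bar U^TQ\bar U=\Sigma$. Since $P\succeq V/K$, $V\succeq I$ and $V_H\succeq\Lambda^8I$, we obtain

$$
\|U\|^2\le\|V^{1/2}U\|^2\le K\sqrt\Lambda\le\Lambda,\qquad \|U_H\|^2\le\Lambda^{-7}. \tag{4.5}
$$

The same bounds hold for $\bar U$.

We have $N=P+Q+(\alpha K-2)V$ and $|\alpha K-2|\le K$. So (4.4) and (4.5) give

$$
\|U^TN\bar U\|=\big\|\Sigma\bar U^T\bar U+U^TU\Sigma+(\alpha K-2)U^TV\bar U\big\|\le3\Lambda^{3/2}. \tag{4.6}
$$

Next, $U_L^T\bar U_L=I-U_H^T\bar U_H$ and $\|U_H^T\bar U_H\|\le1/2$. Hence the square matrices $U_L$ and $\bar U_L$ are invertible, and their inverses have norm at most $2\sqrt\Lambda$. Let $e_1$ denote the first unit vector of the appropriate dimension, and define

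$$
p=UU_L^{-1}e_1=e_1+h,\qquad \bar p=\bar U\bar U_L^{-1}e_1=e_1+\bar h.
$$

The vectors $h,\bar h$ are supported on $H$, and their squared norms are at most $4\Lambda^{-6}$. By (4.6),

$$
p^TN\bar p\le12\Lambda^{5/2}.
$$

On the other hand, (4.3) gives $e_1^TNe_1\ge\beta/(K\sqrt{w_1})\ge\beta/\Lambda$. It also gives

$$
\max\{h^TNh,\ \bar h^TN\bar h\}\le\Lambda\beta\cdot\Lambda^{-8}\cdot4\Lambda^{-6}\le\tfrac1{16}\,e_1^TNe_1.
$$

By the Cauchy–Schwarz inequality for the inner product defined by $N$,

$$
p^TN\bar p\ge\Big(1-\frac14-\frac14-\frac1{16}\Big)e_1^TNe_1\ge\frac{7\beta}{16\Lambda}.
$$

Comparing the two bounds, we get $\beta\le28\Lambda^{7/2}\le\Lambda^4$. ∎

Next we show that a short step increases the sum of the cluster. The terms of second order in $\alpha$ can be much larger than the gain, but their leading parts cancel.

**Lemma 4.3.** *Suppose that Assumption 4.1 and (4.2) hold, and that $\beta\le\Lambda^4$. Then $s_l^+\ge s_l+\beta/(4K)$.*

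*Proof.* Put

$$
M=\frac{P+Q}2=aV+\frac N2,\qquad D=\frac{P-Q}2,\qquad a=1-\frac{\alpha K}2.
$$

Since $\alpha=\beta/\mu\le\Lambda^{-12}$, we have $a\ge3/4$.

We start with an argument of Ky Fan [5]. The eigenvalues of $PQ$ are real. Its Schur form therefore provides $J\in R^{n\times l}$ with $J^TJ=I$ and $\operatorname{tr}(J^TPQJ)=s_l^+$. The symmetric part of $PQ$ is $M^2-D^2$, and $M\succ0$. With the eigenvalues of $M$ in increasing order, it follows that

$$
s_l^+\ge\sum_{i=1}^l\lambda_i(M)^2-\|D\|_F^2. \tag{4.7}
$$

Consider the last term. We have $\|D\|_F^2=\frac14\|\alpha R\|_F^2-\alpha^2D_X\bullet D_Z$. Since $\alpha R=N-\alpha KV$ and $N\bullet V\ge0$, condition (C1) gives

$$
\|\alpha R\|_F^2\le\|N\|_F^2+K^4\alpha^2\mu.
$$

By (C3), (3.4) and $w_1\ge1$, we also have $-D_X\bullet D_Z\le K^4\mu^{3/2}$. Therefore

$$
\|D\|_F^2\le\frac14\|N\|_F^2+\frac{2K^4\beta^2}{\sqrt\mu}\le\frac14\|N\|_F^2+\frac{\beta}{\Lambda^{2}}. \tag{4.8}
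$$

Since $N_{ij}^2\le N_{ii}N_{jj}$ and $2n^2\le\Lambda$, the bound (4.3) yields

$$
\|N\|_F^2-\|N_{LL}\|_F^2\le2\operatorname{tr}N\,\operatorname{tr}N_{HH}\le2(n\Lambda\beta)(n\Lambda^{-7}\beta)\le\frac\beta\Lambda. \tag{4.9}
$$

Now consider the sum in (4.7). Put $\eta=2\Lambda^{-11}$. By (4.3),

$$
N_{HH}\preceq\Lambda^5V_H^{-1}\preceq\tfrac\eta2V_H.
$$

Because $N\succeq0$, we have $N\succeq\operatorname{diag}\big((1-\eta)N_{LL},\,(1-\eta^{-1})N_{HH}\big)$. Consequently

$$
M\succeq\operatorname{diag}\big(M_0,\tfrac12V_H\big),\qquad M_0=aV_L+\tfrac{1-\eta}2N_{LL}\succ0.
$$

Moreover, $\|M_0\|\le\sqrt\Lambda+\Lambda^5/2\le\Lambda^8/2$. So the $l$ smallest eigenvalues of the block diagonal matrix are those of $M_0$. By monotonicity of eigenvalues,

$$
\sum_{i=1}^l\lambda_i(M)^2\ge\|M_0\|_F^2=a^2s_l+a(1-\eta)\,V_L\bullet N_{LL}+\frac{(1-\eta)^2}4\|N_{LL}\|_F^2.
$$

By (4.3), $V_L\bullet N_{LL}\ge\beta/K$ and $\|N_{LL}\|_F^2\le n\Lambda^2\beta^2\le\Lambda^7\beta$. The three terms thus satisfy

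$$
\begin{aligned}
a^2s_l&\ge s_l-\alpha K\Lambda\ge s_l-\beta\Lambda^{-14},\\
a(1-\eta)\,V_L\bullet N_{LL}&\ge\beta/(2K),\\
\tfrac14(1-\eta)^2\|N_{LL}\|_F^2&\ge\tfrac14\|N_{LL}\|_F^2-\beta\Lambda^{-4}.
\end{aligned}
$$

Insert these bounds, together with (4.8) and (4.9), into (4.7). The terms $\frac14\|N_{LL}\|_F^2$ cancel, and we obtain

$$
s_l^+-s_l\ge\beta\Big(\frac1{2K}-\frac1{\Lambda^{14}}-\frac1{\Lambda^{4}}-\frac1{\Lambda^{2}}-\frac1{4\Lambda}\Big)\ge\frac\beta{4K}.\qquad∎
$$

We now combine the partial sums into one measure of centrality. Define

$$
\omega_1=1,\qquad \Lambda_l=2K^2\omega_l,\qquad \omega_{l+1}=\Lambda_l^{16}+\Lambda_l\qquad(l=1,\dots,n),
$$

and put

$$
\Psi=\min_{1\le l\le n}\frac{s_l}{\omega_l},\qquad \gamma=\frac1{K^2\omega_{n+1}},\qquad \delta=\frac{\gamma^2}{K^4}.
$$

Define $\Psi^+$ from the $s_l^+$ in the same way. Clearly,

$$
w_1/\omega_n\le\Psi\le w_1. \tag{4.10}
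$$

Since $2^{17}\le K^4$, we have $K^3\omega_{l+1}\le(K^3\omega_l)^{16}$. Hence

$$
\gamma\ge K^{-3\cdot16^n},\qquad \delta\ge K^{-7\cdot16^n}. \tag{4.11}
$$

**Theorem 4.4.** *Under Assumption 4.1, $\Psi^+\ge\Psi/K^2$. If in addition $\Psi\le K^2\gamma\mu$, then*

$$
\Psi^+\ge\Psi+\min\Big\{\Psi,\ \frac{\alpha\mu}{4K\omega_n}\Big\}. \tag{4.12}
$$

*In particular, $\Psi^+\ge\min\{\Psi,\gamma\mu\}$ in all cases.*

*Proof.* The first claim follows from (4.1).

Assumption 4.1 is unchanged if $V,D_X,D_Z$ are multiplied by $t>0$ and $\mu$ by $t^2$. To prove (4.12) we may therefore take $\Psi=1$. Then $s_l\ge\omega_l$ for all $l$, and $\mu\ge\omega_{n+1}$.

Fix $l$ and suppose that $s_l^+<2\omega_l$. Then $w_l^+\le\Lambda_l$, and (4.1) gives $s_l\le\Lambda_l$. If $l<n$, then

$$
w_{l+1}=s_{l+1}-s_l\ge\omega_{l+1}-\Lambda_l=\Lambda_l^{16}.
$$

So (4.2) holds with $\Lambda=\Lambda_l$. Lemmas 4.2 and 4.3 give $s_l^+\ge\omega_l+\beta/(4K)$.

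Thus every $l$ satisfies $s_l^+/\omega_l\ge\min\{2,\ 1+\beta/(4K\omega_n)\}$, which is (4.12). The last claim combines the first two. ∎

We can now prove the main result.

**Theorem 4.5.** *Apply Algorithm 1 under (2.5) to any problem (1.1), from any starting point. Let*

$$
k_0=\Big\lceil\frac2\delta\ln\frac{\mu_0}{\lambda_{\min}(X_0Z_0)}\Big\rceil,
$$

*so that $k_0=0$ if $X_0=Z_0=I$. Then $r(u_k)=(\mu_k/\mu_0)\,r(u_0)$ for all $k$. For all $k\ge k_0$,*

$$
\lambda_{\min}(X_kZ_k)\ge\gamma\mu_k,\qquad \alpha_k\ge\gamma/K^4,\qquad \mu_{k+1}\le(1-\delta)\mu_k.
$$

*The constants $\gamma$ and $\delta$ depend only on $n$ and $K$.*

*Proof.* By (3.1), the residual identity holds and $\{\mu_k\}$ is decreasing. By Lemma 3.2, (1.2) and (2.5), every iteration satisfies Assumption 4.1.

Let $\Psi_k$ be the value of $\Psi$ at $u_k$, and put $\psi_k=\Psi_k/\mu_k$. Theorem 4.4 gives $\psi_{k+1}\ge\min\{\psi_k,\gamma\}$. So once $\psi_k\ge\gamma$, this remains true.

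If $\psi_k<\gamma$, then (4.12) applies. Theorem 3.4 and (4.10) give $\alpha_k\mu_k\ge\Psi_k/K^4$, and therefore

$$
\psi_{k+1}\ge\Big(1+\frac1{4K^5\omega_n}\Big)\psi_k\ge(1+\delta)\psi_k.
$$

By (4.10), $\psi_0\ge\gamma\lambda_{\min}(X_0Z_0)/\mu_0$. Since $\ln(1+\delta)\ge\delta/2$, we have $\psi_k\ge\gamma$ for all $k\ge k_0$. The first two inequalities now follow from (4.10) and Theorem 3.4.

By (2.3) and Lemma 3.1, $\|D_X^a\|_F^2+\|D_Z^a\|_F^2=n\mu_k$. Hence, for $k\ge k_0$,

$$
\alpha_k^a\ge\sqrt{\frac{\lambda_{\min}(X_kZ_k)}{n\mu_k}}\ge\sqrt{\frac\gamma n}\ge\gamma.
$$

By (2.5), $1-\sigma_k\ge\min\{1/K,\alpha_k^a\}\ge\gamma$. Thus $\alpha_k(1-\sigma_k)\ge\delta$, and (3.1) completes the proof. ∎

The limit $\mu_k\to0$ alone does not solve (1.1), because $\xi_k$ and $\kappa_k$ might both tend to zero. The centrality bound excludes this whenever (2.1) has a solution with $\xi+\kappa>0$. The deduction is the usual one for wide neighborhoods [3, 7, 12].

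**Theorem 4.6.** *Under (2.5), the sequence $\{u_k\}$ is bounded and its accumulation points solve (2.1). Moreover:*

1. *If (1.1) has optimal solutions with zero gap, then $\xi_k$ is bounded away from zero. The residuals and the duality gap of $(Y_k,y_k,S_k)/\xi_k$ are $O((1-\delta)^k)$. Every accumulation point of this sequence is optimal, with $Y$ and $S$ of maximal rank among optimal solutions.*
2. *If (1.1) has an infeasibility certificate, then $\kappa_k$ is bounded away from zero, and every accumulation point of $\{u_k\}$ contains a certificate.*
3. *Otherwise, $\xi_k\to0$ and $\kappa_k\to0$.*

*Proof.* Put $\theta_k=\mu_k/\mu_0$. Since $r(u_k-\theta_ku_0)=0$, identity (2.2) gives

$$
X_0\bullet Z_k+Z_0\bullet X_k=n\mu_0(1+\theta_k).
$$

So $X_k$ and $Z_k$ are bounded. So is $y_k$, because $r(u_k)$ is bounded and $\mathcal A^*$ is injective. Accumulation points solve (2.1) by Theorem 4.5.

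Let $u^*$ solve (2.1), with $(X^*,Z^*)\ne0$. Apply (2.2) to $u^*$, to $u_k-\theta_ku_0$ and to their sum. This gives

$$
X^*\bullet Z_k+Z^*\bullet X_k=\rho\mu_k,\qquad \rho=\frac{X^*\bullet Z_0+Z^*\bullet X_0}{\mu_0}>0.
$$

For $k\ge k_0$ we have $Z_k\succeq\gamma\mu_kX_k^{-1}$, so $X^*\bullet X_k^{-1}\le\rho/\gamma$. The same holds with $X$ and $Z$ exchanged. Hence

$$
X_k\succeq(\gamma/\rho)X^*,\qquad Z_k\succeq(\gamma/\rho)Z^*. \tag{4.13}
$$

In case 1, each optimal pair gives a solution $u^*$ with $\xi^*=1$. Then (4.13) bounds $\xi_k$ from below and proves the rank statement. The rate follows from Theorem 4.5. In case 2, a certificate gives a solution $u^*$ with $\kappa^*>0$, and (4.13) bounds $\kappa_k$ from below. Finally, an accumulation point with $\xi>0$ or $\kappa>0$ would place the problem in case 1 or case 2. ∎

Without a floor on $\sigma_k$, we still obtain finite termination if the predictor point is included in the stopping test.

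**Corollary 4.7.** *Let $X_0=Z_0=I$, $\tau_k=\tau$ and $\sigma_k=(1-\alpha_k^a)^3$, and let $\epsilon\in(0,1)$. Within a number of iterations depending only on $n$, $\tau$ and $\epsilon$, one of the points $u=u_k$ or $u=u_k+\alpha_k^ad_k^a$ satisfies*

$$
\mu(u)\le\epsilon,\qquad \|r(u)\|\le\epsilon\|r(u_0)\|.
$$

*Proof.* Take $K=\max\{n,\,20,\,1/\tau,\,1/(1-\tau),\,\epsilon^{-3}\}$. If $\sigma_k<\epsilon^3$, then $1-\alpha_k^a<\epsilon$, and the predictor point passes the test by Lemma 3.1. Until this happens, (2.5) holds, so the proof of Theorem 4.5 gives $\mu_k\le(1-\delta)^k$. ∎

## 5 Application to nonlinear optimization

Theorem 4.4 allows any step length below the maximal one, and (C3) does not require orthogonality. It therefore applies to line search methods for the nonconvex problem

$$
\min f(x)\quad\text{s.t.}\quad c(x)=0,\ \ x\ge0,
$$

where $f:R^n\to R$ and $c:R^n\to R^m$ are continuously differentiable.

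Fix the barrier parameter $\mu>0$, a fraction $\tau\in(0,1)$ and a constant $\kappa_\sigma\ge1$. At $x_k,z_k>0$, put $X_k=\operatorname{diag}(x_k)$ and $Z_k=\operatorname{diag}(z_k)$. Let $H_k$ be symmetric, let $\nu_k\ge0$, and let $(d,\lambda,d_z)$ solve

$$
\begin{aligned}
H_kd+\nabla f_k+\nabla c_k\lambda&=z_k+d_z,\\
c_k+\nabla c_k^Td&=\nu_k\lambda,\\
Z_kd+X_kd_z&=\mu e-X_kz_k.
\end{aligned} \tag{5.1}
$$

For $\nu_k=0$ this is the primal-dual Newton step. For $\nu_k>0$ and $\nabla c_k$ of full rank, $d$ is the sum of the normal and quasi-tangential steps of [20], with zero Hessian shift.

Let $\alpha_k^{\max}$ be the largest step in $(0,1]$ that satisfies (1.2) for these diagonal matrices. Take **any** $\alpha_k\in(0,\alpha_k^{\max}]$, and set

$$
x_{k+1}=x_k+\alpha_kd,\qquad z_{k+1}^{(i)}=\min\big\{z_k^{(i)}+\alpha_kd_z^{(i)},\ \kappa_\sigma\mu/x_{k+1}^{(i)}\big\}. \tag{5.2}
$$

Superscripts denote components. Only the upper half of the reset in [20, 26] is retained.

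**Assumption 5.1.**

- (A1) *The sequences $\{x_k\}$ and $\{H_k\}$ are bounded.*
- (A2) *There is $b_1>0$ such that $t^TH_kt+\|\nabla c_k^Tt\|^2/\nu_k\ge b_1\|t\|^2$ for all $t$ and $k$. For $\nu_k=0$, this means $t^TH_kt\ge b_1\|t\|^2$ whenever $\nabla c_k^Tt=0$.*
- (A3) *At every accumulation point of $\{x_k\}$, the gradients of the equality constraints and the active bounds are linearly independent.*

**Theorem 5.2.** *Let the iterates satisfy (5.1), (5.2) and Assumption 5.1. Then there is $\epsilon>0$ such that, for all $k$,*

$$
X_kz_k\ge\epsilon\mu e,\qquad \alpha_k^{\max}\ge\epsilon,\qquad x_k\ge\epsilon e.
$$

*Proof.* It suffices to treat large $k$. All bounds below are independent of $k$.

By (A1), (A3) and compactness, there is $\epsilon_0>0$ with the following property for large $k$. The rows of $\nabla c_k$ indexed by $I_k=\{i:x_k^{(i)}\ge\epsilon_0\}$ form a matrix of rank $m$ whose smallest singular value is at least $\epsilon_0$. Hence $c_k+\nabla c_k^Tv=0$ has a solution $v$ supported on $I_k$, for which both $v$ and $X_k^{-1}v$ are bounded.

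Put $t=d-v$, so that $\nabla c_k^Tt=\nu_k\lambda$. By (5.1) and (A2),

$$
t^T(z_k+d_z)=t^TH_kt+\nu_k\|\lambda\|^2+t^T(H_kv+\nabla f_k)\ge-\frac{\|H_kv+\nabla f_k\|^2}{4b_1}. \tag{5.3}
$$

The scaled matrices are

$$
V=(X_kZ_k)^{1/2},\qquad D_X=VX_k^{-1}\operatorname{diag}(d),\qquad D_Z=VZ_k^{-1}\operatorname{diag}(d_z).
$$

By (5.2), $V^2\preceq\kappa_\sigma\mu I$. By (5.1), $R=\mu V^{-1}-V$. Furthermore,

$$
D_X\bullet D_Z=t^T(z_k+d_z)+v^Tz_k-d^Tz_k+v^Td_z.
$$

The first term is bounded below by (5.3). The other three are $O(1)$, $O(\|D_X\|_F)$ and $O(\|D_Z\|_F)$, respectively. Since $\mu$ is fixed, Assumption 4.1 holds for all large $k$ with one constant $K$.

The cap in (5.2) replaces $w_i^+$ by $\min\{w_i^+,\kappa_\sigma\mu\}$. So the $l$th partial sum after the cap is at least $\min\{s_l^+,\mu\}$. Theorem 4.4 gives

$$
\Psi_{k+1}\ge\min\{\Psi^+,\mu/\omega_n\}\ge\min\{\Psi_k,\gamma\mu\}.
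$$

With (4.10), this proves the first claim. Lemma 3.3 then proves the second. It also shows that $X_k^{-1}d$ and $Z_k^{-1}d_z$ are bounded.

For $i\in I_k$ we have $z_k^{(i)}\le\kappa_\sigma\mu/\epsilon_0$, so these components of $z_k+d_z$ are bounded. The rows $I_k$ of the first equation in (5.1) now bound $\lambda$. The full equation then bounds $z_k+d_z$. Since

$$
0<z_{k+1}\le(1-\alpha_k)z_k+\alpha_k(z_k+d_z),
$$

the sequence $\{z_k\}$ is bounded. The third claim follows from the first. ∎

## 6 Concluding remarks

With Nesterov–Todd scaling and a common step length, the fraction-to-the-boundary rule is enough for convergence on every semidefinite program. The neighborhood that other analyses impose arises from the iteration itself.

The results assume exact arithmetic. The bound (4.11) is doubly exponential in $n$, so it gives no polynomial complexity and does not explain the small iteration counts seen in practice. We do not know the true dependence on $n$. We have not treated other scalings, separate primal and dual step lengths, or infeasible starts for (1.1) outside the homogeneous model. For Mehrotra's rule without a floor, Corollary 4.7 does not assert that $\mu_k$ itself tends to zero.

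## References

Standard facts on eigenvalues are used as in [1, 9].

1. R. Bhatia, *Matrix Analysis*, Springer, 1997.
2. C. Cartis, Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming, *Appl. Numer. Math.* 59 (2009).
3. E. de Klerk, C. Roos and T. Terlaky, Initialization in semidefinite programming via a self-dual skew-symmetric embedding, *Oper. Res. Lett.* 20 (1997).
4. A. Domahidi, E. Chu and S. Boyd, ECOS: An SOCP solver for embedded systems, *European Control Conference*, 2013.
5. K. Fan, On a theorem of Weyl concerning eigenvalues of linear transformations II, *Proc. Nat. Acad. Sci. USA* 36 (1950).
6. P. J. Goulart and Y. Chen, Clarabel: An interior-point solver for conic programs with quadratic objectives, arXiv preprint, 2024.
7. O. Güler and Y. Ye, Convergence behavior of interior-point algorithms, *Math. Program.* 60 (1993).
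8. F. Hamad and O. Hinder, An adaptive interior-point method with backtracking line search for convex constrained optimization, arXiv:2607.12318, 2026.
9. R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.
10. M. Kojima, N. Megiddo and S. Mizuno, Theoretical convergence of large-step primal-dual interior point algorithms for linear programming, *Math. Program.* 59 (1993).
11. M. H. Koulaei and T. Terlaky, On the complexity analysis of a Mehrotra-type primal-dual feasible algorithm for semidefinite optimization, *Optim. Methods Softw.* 25 (2010).
12. Z.-Q. Luo, J. F. Sturm and S. Zhang, Conic convex programming and self-dual embedding, *Optim. Methods Softw.* 14 (2000).
13. W. F. Mascarenhas, The affine scaling algorithm fails for stepsize 0.999, *SIAM J. Optim.* 7 (1997).
14. S. Mehrotra, On the implementation of a primal-dual interior point method, *SIAM J. Optim.* 2 (1992).
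15. A. Mohammad-Nezhad, P. Sampourmahani and T. Terlaky, Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization, arXiv:2611.07080, 2026.
16. M. Muramatsu and R. J. Vanderbei, Primal-dual affine-scaling algorithms fail for semidefinite programming, *Math. Oper. Res.* 24 (1999).
17. Yu. Nesterov and M. J. Todd, Self-scaled barriers and interior-point methods for convex programming, *Math. Oper. Res.* 22 (1997).
18. Yu. Nesterov and M. J. Todd, Primal-dual interior-point methods for self-scaled cones, *SIAM J. Optim.* 8 (1998).
19. F. A. Potra and R. Sheng, On homogeneous interior-point algorithms for semidefinite programming, *Optim. Methods Softw.* 9 (1998).
20. S. Qiu and Z. Chen, An interior point method for nonlinear optimization with a quasi-tangential subproblem, arXiv preprint, September 2015.
21. M. Salahi, J. Peng and T. Terlaky, On Mehrotra-type predictor-corrector algorithms, *SIAM J. Optim.* 18 (2007).
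22. M. J. Todd, K. C. Toh and R. H. Tütüncü, On the Nesterov–Todd direction in semidefinite programming, *SIAM J. Optim.* 8 (1998).
23. L. Vandenberghe, The CVXOPT linear and quadratic cone program solvers, technical report, 2010.
24. A. Wächter and L. T. Biegler, Failure of global convergence for a class of interior point methods for nonlinear programming, *Math. Program.* 88 (2000).
25. A. Wächter and L. T. Biegler, Line search filter methods for nonlinear programming: motivation and global convergence, *SIAM J. Optim.* 16 (2005).
26. A. Wächter and L. T. Biegler, On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming, *Math. Program.* 106 (2006).
27. X. Xu, P.-F. Hung and Y. Ye, A simplified homogeneous and self-dual linear programming algorithm and its implementation, *Ann. Oper. Res.* 62 (1996).
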